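# A SHORT PROOF OF THE EDGEWORTH EXPANSION FOR U-STATISTICS OF DEGREE TWO

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the theorem of Bickel, Götze and van Zwet on the Edgeworth expansion with remainder $o(N^{-1})$ for $U$-statistics of degree 2, including its uniformity. The linear part is assumed to have a fourth moment and to satisfy Cramér's condition. The quadratic part is assumed to have a moment of order $r>2$ and five nonzero eigenvalues. The original condition tying the number of eigenvalues to $r$ is not needed.

*Key words and phrases.* Edgeworth expansion, $U$-statistics, characteristic functions, symmetrization.

## 1. Introduction

Consider independent observations $X_1,\dots,X_N$ with common distribution $P_X$ on a measurable space $\mathcal X$, and a symmetric measurable real kernel $h$ with $Eh(X_1,X_2)=0$ and $Eh^2(X_1,X_2)<\infty$. Put

$$g(x)=Eh(x,X_2),\qquad \psi(x,y)=h(x,y)-g(x)-g(y),$$

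and abbreviate $g_j=g(X_j)$, $\psi_{jl}=\psi(X_j,X_l)$. The kernel $\psi$ is degenerate, that is, $E(\psi_{12}\mid X_1)=0$. The $U$-statistic with kernel $h$ splits into a linear and a quadratic part,

$$U_N=\sum_{j<l\le N}h(X_j,X_l)=(N-1)G_N+\Delta_N,\qquad G_N=\sum_{j\le N}g_j,\quad \Delta_N=\sum_{j<l\le N}\psi_{jl}. \tag{1.1}$$

With $\sigma_g^2=Eg_1^2$ and $\beta=E\psi_{12}^2$, its variance is

$$\sigma_N^2=N(N-1)^2\sigma_g^2+\tbinom N2\beta. \tag{1.2}$$

In terms of the mixed moments

$$\mu_1=Eg_1g_2\psi_{12},\qquad \mu_2=Eg_1^2g_2\psi_{12},\qquad \mu_3=Eg_1g_2\psi_{13}\psi_{23}$$

and the coefficients

$$\kappa_3=\sigma_g^{-3}(Eg_1^3+3\mu_1),\qquad \kappa_4=\sigma_g^{-4}(Eg_1^4-3\sigma_g^4+12\mu_2+12\mu_3),$$

the two-term Edgeworth expansion for the distribution function of $U_N/\sigma_N$ is

$$F_N(x)=\Phi(x)-\Phi'(x)\Big\{\frac{\kappa_3}{6N^{1/2}}(x^2-1)+\frac{\kappa_4}{24N}(x^3-3x)+\frac{\kappa_3^2}{72N}(x^5-10x^3+15x)\Big\}. \tag{1.3}$$

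Here $\Phi$ is the standard normal distribution function.

Asymptotic normality of $U_N/\sigma_N$ for $\sigma_g>0$ is due to Hoeffding (1948). Berry–Esseen bounds were given by Bickel (1974), Chan and Wierman (1977) and Callaert and Janssen (1978). Callaert, Janssen and Veraverbeke (1980) justified (1.3) with remainder $o(N^{-1})$ under a hypothesis on a conditional characteristic function (c.f.). Bickel, Götze and van Zwet (1986), henceforth BGZ, replaced this hypothesis by one on the eigenvalues of $\psi$. Bentkus, Götze and van Zwet (1997) showed for symmetric statistics that moment assumptions and Cramér's condition give a remainder $O(N^{-1})$, but in general not $o(N^{-1})$. Bloznelis and Götze (2022) reached $o(N^{-1})$ under a weaker structural condition than that of BGZ. Their proof is much longer and requires moments of order greater than four for both $g$ and $\psi$.

To state the assumptions, fix positive numbers $\delta,\delta_1,\delta_2,C$ and functions $\chi_1,\chi_2$ on $(0,\infty)$. We require that $\chi_1(t)\to0$ as $t\to\infty$, and that $\chi_2$ be positive and continuous with $\liminf_{t\to\infty}\chi_2(t)\ge\delta_1$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the integral operator with kernel $\psi$ on $L^2(P_X)$, listed with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Let $\omega_1,\omega_2,\dots$ be corresponding real orthonormal eigenfunctions. The assumptions are

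$$E|\psi_{12}|^r\le C\quad\text{for some } r\ge2+\delta, \tag{1.4}$$

$$Eg_1^4\,1_{\{|g_1|\ge t\}}\le\chi_1(t)\quad\text{for all }t>0, \tag{1.5}$$

$$|Ee^{itg_1}|\le1-\chi_2(t)\quad\text{for all }t>0, \tag{1.6}$$

$$|\lambda_5|\ge\delta_2. \tag{1.7}$$

**THEOREM 1.1.** *There is a sequence $\varepsilon_N\downarrow0$, determined by $\delta,\delta_1,\delta_2,C,\chi_1,\chi_2$ alone, such that every pair $(h,P_X)$ obeying (1.4)–(1.7) satisfies*

$$\sup_x|P(U_N/\sigma_N\le x)-F_N(x)|\le\varepsilon_NN^{-1},\qquad N\ge2. \tag{1.8}$$

Theorem 1.1 of BGZ assumes (1.4)–(1.6) and, for some integer $k$ and some $\delta_3>0$,

$$|\lambda_k|\ge\delta_2,\qquad (r-2)(k-4)\ge8+\delta_3. \tag{1.9}$$

Since (1.9) forces $k\ge5$, their theorem is contained in the one above. Condition (1.9) permits $k=5$ only if $r>10$, and it requires $k\to\infty$ as $r\downarrow2$.

For a single pair $(h,P_X)$ we may define $\chi_1$ and $\chi_2$ by equality in (1.5) and (1.6). This gives

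**COROLLARY 1.1.** *Let $Eg_1^4<\infty$ and $\limsup_{t\to\infty}|Ee^{itg_1}|<1$. If $E|\psi_{12}|^r<\infty$ for some $r>2$ and $\psi$ has at least five nonzero eigenvalues, then the left side of (1.8) is $o(N^{-1})$.*

The difficulty in Theorem 1.1 is to bound the c.f. of $U_N/\sigma_N$ at large arguments. BGZ start from the symmetrization of Götze (1979). They then truncate the observations, expand $\psi$ in eigenfunctions, control the covariance matrix of the truncated eigenfunctions, and prove both an inequality for high moments and a multivariate concentration inequality. We keep the symmetrization and dispense with the other steps. Two applications of Jensen's inequality replace the symmetrized statistic by a bilinear form $\xi^{\mathsf T}A\eta$. Here $A$ is a nonrandom invertible $5\times5$ matrix, and $\xi,\eta$ have independent symmetrized Poisson coordinates. The c.f. of this form can be estimated directly.

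The closest precedent for the resulting bound, Lemma 3.2, is in Bentkus and Götze (1999). They too bound the c.f. uniformly in the linear part, using a nondegenerate random matrix and a reduction to discrete variables. Their estimate is sharper than we need, and it rests on Gaussian approximation and the double large sieve. Our use of Jensen's inequality is adapted from Esseen's (1966) proof of the Kolmogorov–Rogozin inequality. A determinant is also used to express nondegeneracy in Zubayraev (2011). The device of leaving one block of observations free, which closes Section 3, is a familiar one; see Liu, Liu, Shao, Shi and Xu (2026, Section 3.1) for a recent instance.

Section 2 deals with small and intermediate arguments and is a condensed form of the corresponding argument of BGZ and their predecessors. Section 3 deals with large arguments and completes the proof. Section 4 comments on the number of eigenvalues. The Appendix proves two short lemmas used in Section 3. Apart from elementary inequalities, we quote only Esseen's smoothing lemma and a moment inequality for martingales.

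## 2. The c.f. for small and intermediate arguments

All constants and all $O$ and $o$ symbols are uniform over the pairs $(h,P_X)$ in Theorem 1.1 and over the stated range of the argument. By the Cauchy–Schwarz inequality and the bounds on $g$ given next, $\kappa_3$ and $\kappa_4$ are bounded. Hence so is the left side of (1.8), and we need only consider large $N$. We write $\|\cdot\|_q$ for the $L^q$ norm and $L=\log N$.

After replacing $C$ by $C+1$, we may take $r=\min(2+\delta,3)$. Put

$$\varepsilon=(r-2)/12,\qquad\text{so that}\qquad 0<\varepsilon\le\tfrac1{12},\quad r(\varepsilon-\tfrac12)\le-1-3\varepsilon. \tag{2.1}$$

We have $Eg_1^4\le1+\chi_1(1)$ and $\chi_2(1)\le1-E\cos g_1\le\sigma_g^2/2$. Thus $\sigma_g$ is bounded away from $0$ and $\infty$, and on dividing $h$ by $\sigma_g$ we may assume that $\sigma_g=1$. The c.f. $\gamma(\theta)=Ee^{i\theta g_1}$ then satisfies

$$|\gamma(\theta)|\le\exp\{-c\min(\theta^2,1)\} \tag{2.2}$$

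for a constant $c>0$. This follows from Taylor's formula near the origin and from (1.6) elsewhere.

For $t>0$ we always write

$$s=t/\sigma_N,\qquad \theta=(N-1)s=N^{-1/2}t\,(1+O(N^{-1})).$$

The c.f. of $U_N/\sigma_N$ and the Fourier–Stieltjes transform of $F_N$ are

$$\phi_N(t)=Ee^{i\theta G_N+is\Delta_N},\qquad \phi_N^*(t)=e^{-t^2/2}\Big[1+\frac{\kappa_3(it)^3}{6N^{1/2}}+\frac{\kappa_4t^4}{24N}-\frac{\kappa_3^2t^6}{72N}\Big].$$

For every $T>0$, Esseen's smoothing lemma [Feller (1971), page 538] bounds the left side of (1.8) by

$$\frac2\pi\int_0^{T}|\phi_N(t)-\phi_N^*(t)|\frac{dt}t+\frac{24}{\pi T}\sup_x|F_N'(x)|. \tag{2.3}$$

We take $T=NL$, which makes the last term $o(N^{-1})$. Clearly also

$$\int_{N^\varepsilon}^\infty|\phi_N^*(t)|\frac{dt}t=o(N^{-1}). \tag{2.4}$$

**LEMMA 2.1.** *Under (1.4)–(1.6), with $t_N=N^{1/2+\varepsilon}$,*

$$\int_0^{t_N}|\phi_N(t)-\phi_N^*(t)|\frac{dt}t=o(N^{-1}).$$

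**PROOF.** For $1\le m\le N$ let

$$D=\sum_{j\le m}\ \sum_{j<l\le N}\psi_{jl},\qquad H=\theta G_N+s(\Delta_N-D),$$

so that $\phi_N(t)=Ee^{i(H+sD)}$. By Dharmadhikari, Fabian and Jogdeo (1968), martingale differences $d_1,\dots,d_n$ satisfy $\|\sum d_j\|_r\le C_rn^{1/2}\max_j\|d_j\|_r$ for $r\ge2$, where $C_r$ depends only on $r$. Apply this to $D$, first to the sum over $j$ for fixed $l$ and then to the sum over $l$. The result is $\|D\|_r=O((mN)^{1/2})$. Since $|e^{iu}-1-iu+u^2/2|\le|u|^r$ for real $u$, we get

$$\phi_N(t)=Ee^{iH}\big(1+isD-\tfrac12s^2D^2\big)+O\big((s^2mN)^{r/2}\big). \tag{2.5}$$

*The range $0<t\le N^\varepsilon$.* Take $m=N$ and write $\gamma=\gamma(\theta)$, $e_j=e^{i\theta g_j}$. Sorting the terms of $D^2$ by the number of shared indices, we find that the expectation in (2.5) equals

$$\gamma^N\Big[1+is\tbinom N2\frac{J_1}{\gamma^2}-\frac{s^2}2\tbinom N2\Big\{\frac{J_2}{\gamma^2}+2(N-2)\frac{J_3}{\gamma^3}+\tbinom{N-2}2\frac{J_1^2}{\gamma^4}\Big\}\Big], \tag{2.6}$$

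where

$$\begin{aligned}
J_1&=Ee_1e_2\psi_{12}=(i\theta)^2\mu_1+(i\theta)^3\mu_2+o(\theta^3),\\
J_2&=Ee_1e_2\psi_{12}^2=\beta+o(1),\\
J_3&=Ee_1e_2e_3\psi_{13}\psi_{23}=(i\theta)^2\mu_3+o(\theta^2).
\end{aligned}$$

To verify these three expansions, put $q=r/(r-2)$. Since $\theta=o(1)$, assumption (1.5) gives

$$\|e_1-1-i\theta g_1+\tfrac12\theta^2g_1^2\|_2=o(\theta^2),\qquad \|e_1-1\|_q=o(1).$$

Hölder's inequality now settles $J_2$. In $J_1$ and $J_3$, degeneracy allows us to replace $e_1e_2$ by $(e_1-1)(e_2-1)$. The errors are then controlled by the Cauchy–Schwarz and Hölder bounds

$$\begin{aligned}
|Eu(X_1)v(X_2)\psi_{12}|&\le\|u\|_2\|v\|_2\|\psi\|_2,\\
|Eu(X_1)v(X_2)w(X_3)\psi_{13}\psi_{23}|&\le\|u\|_2\|v\|_2\|w\|_q\|\psi\|_r^2.
\end{aligned}$$

Set $x=N^{-1/2}(it)^3$, $y=t^4/N$ and $z=\beta t^2/(4N)$, all of which are $o(1)$. Let $R$ stand for any quantity that is $o(N^{-1}(t^2+t^6))$. By (1.2) and (1.5),

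$$\tfrac12N\theta^2=\tfrac12t^2-z+R,\qquad \log\gamma=-\frac{\theta^2}2+\frac{Eg_1^3}6(i\theta)^3+\frac{Eg_1^4-3}{24}\theta^4+o(\theta^4).$$

Therefore

$$\gamma^N=e^{-t^2/2}\Big[1+z+\frac{Eg_1^3}6x+\frac{Eg_1^4-3}{24}y+\frac{(Eg_1^3)^2}{72}x^2+R\Big],$$

while the square bracket in (2.6) equals

$$1-z+\frac{\mu_1}2x+\frac{\mu_2+\mu_3}2y+\frac{\mu_1^2}8x^2+R.$$

The product of these two expressions is $\phi_N^*(t)+e^{-t^2/2}R$. The remainder in (2.5) is $O(N^{-r/2}t^r)$. In view of (2.1), this range contributes $o(N^{-1})$ to the integral.

*The range $t\ge N^\varepsilon$.* For $N^\varepsilon\le t\le NL$ choose $m=\lceil(1+\theta^{-2})L^2\rceil$. Then

$$m=o(N),\qquad s\le2N^{-1/2}L,\qquad s^2mN=O\big(N^{-1}(1+\theta^2)L^2\big). \tag{2.7}$$

The observations $X_1,\dots,X_m$ enter $H$ only through $\theta(g_1+\dots+g_m)$. For $\nu\le2$, each of the at most $N^4$ terms of $D^\nu$ involves at most four of them. Integrating out the others and using (2.2), we obtain

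$$Ee^{iH}(sD)^\nu=O\big(N^4|\gamma(\theta)|^{m-4}\big)=O\big(N^4e^{-cL^2}\big)=O(N^{-2}),\qquad\nu=0,1,2. \tag{2.8}$$

If $t\le t_N$, then $\theta\le N^\varepsilon$, and (2.1), (2.5), (2.7) and (2.8) give $\phi_N(t)=O(N^{-1-3\varepsilon}L^3)$. Together with (2.4), this proves the lemma. $\square$

## 3. The c.f. for large arguments

The rest of the integral in (2.3) is covered by (2.4) and

**LEMMA 3.1.** *Under (1.4)–(1.7),*

$$\int_{t_N}^{NL}|\phi_N(t)|\frac{dt}t=o(N^{-1}).$$

We derive this from an estimate in which the linear part is arbitrary.

**LEMMA 3.2.** *Assume (1.4) and (1.7). Let $n=\lfloor N/10\rfloor$ and $0<s\le2N^{-1/2}L$. Then, uniformly over all measurable $f:\mathcal X\to\mathbb R$,*

$$I=E\exp\Big\{i\sum_{j\le3n}f(X_j)+is\Delta_{3n}\Big\}=O\big((Ns)^{-5/2}L^{15}\big).$$

**PROOF.** Let $V_j=(X_j,X_j')$ and $W_l=(Y_l,Y_l')$, $j,l\ge1$, be pairs whose components are all independent with distribution $P_X$. Define

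$$\Psi\big((x,x'),(y,y')\big)=\psi(x,y)-\psi(x',y)-\psi(x,y')+\psi(x',y').$$

*Symmetrization.* Rename the $3n$ observations $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_{2n})$. The phase in $I$ has the form $a(X)+b(Y)+s\sum_{j,l}\psi(X_j,Y_l)$. Put $u(y)=s\sum_{j\le n}\{\psi(X_j,y)-\psi(X_j',y)\}$. Conditioning on $Y$ and applying the Cauchy–Schwarz inequality removes $b$. Conditioning next on $X,X'$ removes $a$:

$$\begin{aligned}
|I|^2&\le E\exp\Big\{ia(X)-ia(X')+i\sum_{l\le2n}u(Y_l)\Big\}\\
&\le E\Big|\int e^{iu}\,dP_X\Big|^{2n}=E\exp\Big\{is\sum_{j\le n}\sum_{l\le n}\Psi(V_j,W_l)\Big\}.
\end{aligned} \tag{3.1}$$

*Reduction to one matrix.* For 5-tuples of pairs $v=(v_j)$ and $w=(w_l)$, let $A(v,w)$ be the $5\times5$ matrix with entries $\Psi(v_j,w_l)$. Write $\mathbf V=(V_1,\dots,V_5)$ and $\mathbf W=(W_1,\dots,W_5)$. Call a matrix $A$ *regular* if

$$K^{-1}|x|\le|Ax|\le K|x|\qquad\text{for all }x\in\mathbb R^5. \tag{3.2}$$

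By Lemma A.2 there are constants $K,p>0$ for which $A(\mathbf V,\mathbf W)$ is regular with probability at least $2p$. Define

$$S_v=\{w:A(v,w)\text{ is regular}\},\qquad S=\{v:P(\mathbf W\in S_v)\ge p\}.$$

Fubini's theorem gives $2p\le P(\mathbf V\in S)+p$, so $P(\mathbf V\in S)\ge p$.

Let $M=NL^{-6}$; for large $N$ we have $1\le M\le np/5$. Let $\xi,\eta\in\mathbb Z^5$ be independent of each other and of the observations, with independent coordinates having c.f.

$$Ee^{i\tau\xi_j}=Ee^{i\tau\eta_l}=e^{-M(1-\cos\tau)}. \tag{3.3}$$

Thus each coordinate is the difference of two independent Poisson variables with mean $M/2$.

In either of its arguments, $\Psi$ is a difference of the kind considered in Lemma A.1. We apply that lemma to the $V_j$ in (3.1), with the $W_l$ held fixed and with the set $S$. It bounds (3.1) by an average over $v\in S$ of the nonnegative numbers

$$E\exp\Big\{is\sum_{l\le n}\sum_{j\le5}\xi_j\Psi(v_j,W_l)\Big\}.$$

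For each $v\in S$ we apply the lemma again, now to the $W_l$, with $\xi$ held fixed and with the set $S_v$. It bounds the last expression by an average over $w\in S_v$ of $E\exp\{is\,\xi^{\mathsf T}A(v,w)\eta\}$. Consequently

$$|I|^2\le\sup_{A\text{ regular}}Ee^{is\xi^{\mathsf T}A\eta}=\sup_{A\text{ regular}}E\exp\Big\{-M\sum_{j\le5}\big(1-\cos(s(A\eta)_j)\big)\Big\}. \tag{3.4}$$

*The bilinear form.* If $|\eta|\le1/(Ks)$, then $|sA\eta|\le1$. Since $1-\cos\tau\ge\tau^2/3$ for $|\tau|\le1$, (3.2) and (3.4) yield

$$|I|^2\le\big(Ee^{-\alpha\eta_1^2}\big)^5+P\big(|\eta|>1/(Ks)\big),\qquad\alpha=\frac{Ms^2}{3K^2}. \tag{3.5}$$

By Fourier inversion, no atom of $\eta_1$ exceeds $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{-2M\tau^2/\pi^2}d\tau\le M^{-1/2}$. As $sM^{1/2}\le2L^{-2}$, it follows that

$$Ee^{-\alpha\eta_1^2}\le M^{-1/2}\sum_{j\in\mathbb Z}e^{-\alpha j^2}\le M^{-1/2}\big(1+\sqrt{\pi/\alpha}\big)=O\big((Ms)^{-1}\big).$$

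Moreover, $E\exp\{\pm M^{-1/2}\eta_1\}=\exp\{M(\cosh M^{-1/2}-1)\}\le e$. By Markov's inequality, the probability in (3.5) is at most

$$5P\big(|\eta_1|>1/(3Ks)\big)\le10e\cdot e^{-L^2/(6K)}.$$

This is $O((Ms)^{-5})$ because $Ms\le N$. Hence $|I|^2=O((Ms)^{-5})=O((Ns)^{-5}L^{30})$. $\square$

**PROOF OF LEMMA 3.1.** Let $t_N\le t\le NL$, so that $\theta\ge N^\varepsilon/2$, and take $m$, $D$ and $H$ as in (2.7)–(2.8). Taylor's formula with integral remainder and (2.8) give

$$\phi_N(t)=O(N^{-2})-s^2\int_0^1(1-\tau)\,ED^2e^{i(H+\tau sD)}\,d\tau. \tag{3.6}$$

Since $m=o(N)$, there are disjoint blocks $B_1,B_2,B_3\subset\{m+1,\dots,N\}$ of size $3n$ each. Write $D=D_1+D_2+D_3$, where $D_2$ and $D_3$ collect the terms $\psi_{jl}$ of $D$ with $l\in B_2$ and $l\in B_3$, respectively. Then $D_a$ involves no block other than $B_a$, and $ED_a^2\le\beta mN$ by orthogonality.

For each of the nine products $D_aD_b$, choose a block $B$ different from $B_a$ and $B_b$, and condition on all observations outside $B$. The product becomes a constant. No term of $D$ has both indices in $B$, so the phase takes the form

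$$H+\tau sD=\text{constant}+\sum_{j\in B}f(X_j)+s\sum_{j<l;\ j,l\in B}\psi_{jl},$$

where $f$ depends on $t$, $\tau$ and the conditioning variables. Lemma 3.2 applies, and since $Ns\ge\theta$,

$$ED_aD_b\,e^{i(H+\tau sD)}=O\big(mN\theta^{-5/2}L^{15}\big).$$

Inserting this in (3.6) and using (2.7), we arrive at

$$\phi_N(t)=O\big(N^{-2}+N^{-1}\theta^{2}\,\theta^{-5/2}L^{17}\big)=O\big(N^{-1-\varepsilon/2}L^{17}\big). \tag{3.7}$$

Integration against $dt/t$ costs only one more factor $L$. $\square$

Theorem 1.1 now follows from (2.3), (2.4) and Lemmas 2.1 and 3.1.

## 4. The number of eigenvalues

The proof shows where (1.9) comes from and why it can be dropped. With $k$ eigenvalues in place of five, the argument for Lemma 3.2 gives a bound of order $\theta^{-k/2}$, apart from logarithms. BGZ rely on the linear part up to about $t=N^{1-1/r}$, that is, $\theta=N^{1/2-1/r}$, and on the quadratic part alone thereafter. At the changeover, $\theta^{-k/2}$ is of smaller order than $N^{-1}$ precisely when $(r-2)(k-4)>8$.

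In (3.7) the two parts act together. The linear part supplies a factor $N^{-1}\theta^2$ and the quadratic part a factor $\theta^{-k/2}$. Thus $k>4$ suffices, whatever the value of $r>2$. We do not claim that five eigenvalues are necessary; under their stronger moment assumptions, Bloznelis and Götze (2022) need less.

## APPENDIX

The notation is that of the proof of Lemma 3.2. The first lemma replaces $n$ random pairs by five pairs from a prescribed set, taken with random integer multiplicities.

**LEMMA A.1.** *Let $u(x,x')=f(x)-f(x')$ for a measurable real function $f$. Let $S$ be any measurable set with $P(\mathbf V\in S)\ge p>0$, and let $\xi$ be as in (3.3) with $0<M\le np/5$. Then*

$$0\le E\exp\Big\{i\sum_{j\le n}u(V_j)\Big\}\le E\Big(\exp\Big\{i\sum_{j\le5}\xi_ju(V_j)\Big\}\ \Big|\ \mathbf V\in S\Big).$$

**PROOF.** The middle expression is $\rho^n$, where $\rho=E\cos u(V_1)=|Ee^{if(X_1)}|^2\in[0,1]$. The variable $Z=\sum_{j\le5}(1-\cos u(V_j))$ is nonnegative, so $E(Z\mid\mathbf V\in S)\le5(1-\rho)/p$. By Jensen's inequality,

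$$\rho^n\le e^{-n(1-\rho)}\le e^{-ME(Z\mid\mathbf V\in S)}\le E\big(e^{-MZ}\mid\mathbf V\in S\big).$$

By (3.3), the last expression is the asserted bound. $\square$

The second lemma is the only place where the eigenvalues are used.

**LEMMA A.2.** *Under (1.4) and (1.7) there are constants $K,p>0$, depending only on $\delta$, $\delta_2$ and $C$, such that $A=A(\mathbf V,\mathbf W)$ satisfies (3.2) with probability at least $2p$.*

**PROOF.** As before, take $r=\min(2+\delta,3)$. Since $\psi$ is degenerate,

$$E\,\Psi(V_j,W_l)\,\omega_j(X_j)\,\omega_l(Y_l)=\lambda_j1_{\{j=l\}}.$$

Expand $\det A$ as a sum over permutations $\pi$. For each $\pi$ the five couples $(V_j,W_{\pi(j)})$ are independent. Hence

$$E\Big[\det A\prod_{j\le5}\omega_j(X_j)\,\omega_j(Y_j)\Big]=\lambda_1\cdots\lambda_5,\qquad\|\det A\|_r\le5!\,(4\|\psi\|_r)^5.$$

The product of eigenfunctions has $L^2$ norm one, so $\|\det A\|_2\ge2d$ with $d=\delta_2^5/2$. Hölder's inequality gives

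$$4d^2\le E(\det A)^2\le d^2+\|\det A\|_r^2\,P(|\det A|>d)^{1-2/r}.$$

Thus $P(|\det A|>d)\ge3p$ for a constant $p>0$. By Chebyshev's inequality there is a constant $K_0$ such that the operator norm of $A$ exceeds $K_0$ with probability at most $p$. With probability at least $2p$, therefore, all singular values of $A$ lie in $[dK_0^{-4},K_0]$. Take $K=\max(K_0,K_0^4/d)$. $\square$
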